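# Random merit functions and the length of Frank-Wolfe rounding in 0-1 mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The Pivot, Cut, and Dive heuristic of Eckstein and Nediak rounds a fractional solution by descending a concave merit function, often drawn at random. We ask how many linear programs its Frank-Wolfe variant then solves before stalling. Under the randomization used in that heuristic, two binary variables suffice to force superpolynomially many steps with probability at least 1/4. Suppose instead that both the maximizer and the scale of each component are drawn uniformly within $\sigma\le1/4$ of their default values. On every bounded instance with $d$ binary variables, the expected number of steps is then at most $(C/\sigma)^d$ times the input length, for an absolute constant $C$. The exponential factor is necessary: for $\sigma\le1/100$ and large $d$, a single instance forces $\sigma^{-\Omega(d)}$ steps for *every* such merit function. The instance makes the method measure its own merit function and then cancel it. Our lower-bound instances use continuous variables and a nonzero objective.

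**Keywords** Integer programming · Merit function · Frank-Wolfe method · Smoothed analysis

This paper concerns the running time of a rounding procedure for the problem

$$\min\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad \mathbf x\in P,\qquad x_i\in\{0,1\}\quad\forall i\in I. \tag{1}$$

Here $P$ is a nonempty bounded polyhedron on which $0\le x_i\le1$ for $i\in I$. We write $d=|I|$, and $\mathbf x_I$ for the vector of binary variables.

Eckstein and Nediak (2007) measure fractionality by a separable concave *merit function* $\psi$. The fastest variant in their experiments applies the Frank-Wolfe method to $\psi+w\mathbf c^\top\mathbf x$, for a weight $w>0$. It solves one linear program (LP) per step, starting from an optimum of the relaxation. Fourteen of their sixteen runs per problem use a random merit function, in which each component peaks at a uniformly distributed point. They also mention, without testing it, the option of rescaling the components.

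The randomness serves to diversify the search, but one might expect a second benefit. Random perturbation of the data makes the shadow-vertex simplex method polynomial (Spielman and Teng 2004). It does the same for $k$-means, which is exponential in the worst case; see Arthur et al. (2011) and Vattani (2011). Slow Frank-Wolfe progress requires the constraints and objective to cancel the merit gradient almost exactly, and the instance is fixed before that gradient is drawn. *Does a random merit function therefore make rounding fast on every instance?*

We have not found this question in the literature. Finite termination of the Frank-Wolfe method for concave functions on polytopes is classical (Mangasarian 1996). The general convergence rates are polynomial in the reciprocal of the accuracy; see Journée et al. (2010), Lacoste-Julien (2016), and Yurtsever and Sra (2022). For exact termination, these rates give bounds exponential in the input length, even when $d$ is fixed.

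The smoothed analyses of Frank-Wolfe methods by Rademacher and Shu (2020) and Harks and Prochno (2027) perturb the polytope, and treat convex or monotone problems. Drusvyatskiy et al. (2016) show that generic linear perturbations of semialgebraic problems are well behaved, without bounding expected iteration counts. For the closely related feasibility pump of Fischetti et al. (2005), De Santis et al. (2013) study the choice of concave penalty, and Dey et al. (2018) analyze the random moves made *after* a stall.

Our answer has three parts.

1. Randomizing only the peaks can fail with two binary variables. The possible gradients have an envelope, and an LP can follow it.
2. Randomizing the scales as well gives a bound that is linear in the input length for fixed $d$, whatever the number of continuous variables.
3. Exponential dependence on $d$ remains for every distribution with independent, identically distributed components that are uniformly smooth and strongly concave. This is the main result.

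For peaks and scales uniform within $\sigma\le1/100$ of their defaults, the last two parts match. The worst-case expected number of steps longer than $\varepsilon$ is $\sigma^{-\Theta(d)}\log(1/\varepsilon)$, for large $d$ and $\varepsilon\le\sigma^d$.

Section 1 describes the procedure and some modeling tools. Sections 2, 3 and 4 prove the three parts in turn. Section 5 shows that one small adjustment of the merit function *during* the run gives a polynomial bound.

## 1 Mathematical structure of the rounding procedure

### 1.1 Merit functions and Frank-Wolfe steps

A merit function has the form $\psi(\mathbf x_I)=\sum_{i\in I}\phi_i(x_i)$. Each component $\phi_i$ is concave and continuously differentiable, vanishes at 0 and 1, and is positive between them. We sometimes assume that, for constants $0<\mu\le M$,

$$\mu\le\frac{\phi_i'(x)-\phi_i'(x')}{x'-x}\le M,\qquad 0\le x<x'\le1. \tag{2}$$

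*Example 1.1* Eckstein and Nediak use the components

$$\phi_\tau(x)=1-\begin{cases}(x-\tau)^2/\tau^2,&x\le\tau,\\ (x-\tau)^2/(1-\tau)^2,&x\ge\tau,\end{cases} \tag{3}$$

with peak $\tau\in(0,1)$. Their random merit function is $\sum_i\phi_{\tau_i}(x_i)$, with the $\tau_i$ uniform on $(0,1)$. For $0<\sigma\le1/4$, let $\mathcal F_\sigma$ be the family of functions

$$\sum_{i\in I}\gamma_i\phi_{\tau_i}(x_i),\qquad|\gamma_i-1|\le\sigma,\quad|\tau_i-\tfrac12|\le\sigma.$$

Its members satisfy (2) with $\mu=8/3$ and $M=40$. A *uniform* member has all $2d$ parameters uniform on their ranges. Random parameters are always drawn independently.

Fix a rational $w>0$ and put $\widehat\psi(\mathbf x)=\psi(\mathbf x_I)+w\mathbf c^\top\mathbf x$. A point $\mathbf x\in P$ is *stationary* if it solves

$$\min\{\nabla\widehat\psi(\mathbf x)^\top\mathbf x':\mathbf x'\in P\}. \tag{4}$$

From any other point, a *step* moves to an optimal vertex $\mathbf x^+$ of (4). Its *length* is the Euclidean norm $\|\mathbf x_I^+-\mathbf x_I\|$. By concavity, each step strictly decreases $\widehat\psi$. Under (2),

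$$\widehat\psi(\mathbf x^+)\le\widehat\psi(\mathbf x)-\tfrac\mu2\|\mathbf x_I^+-\mathbf x_I\|^2. \tag{5}$$

A *standard run* starts at an optimal vertex of the LP relaxation and takes steps until it reaches a stationary or integer-feasible vertex. This is the procedure of Remark 1.6 in Eckstein and Nediak (2007), up to its first probing operation. All our results hold however ties are broken.

### 1.2 Building instances from convex functions

Call $f$ an *LP function* if

$$f(\boldsymbol\xi)=\min\{v:(\boldsymbol\xi,v,\mathbf y)\in R\}$$

for a rational polytope $R$, with $\min\emptyset=+\infty$. Its *size* is the encoding length of the constraints of $R$. Sums and nonnegative rational multiples of LP functions are again LP functions.

Given LP functions $f_1,\dots,f_J$ with polytopes $R_1,\dots,R_J$, the disjunctive formulation of Balas (1998) is

$$(\boldsymbol\xi,v)=\sum_j(\boldsymbol\xi^j,v^j),\qquad(\boldsymbol\xi^j,v^j,\mathbf y^j)\in\kappa_jR_j,\qquad\sum_j\kappa_j=1,\quad\boldsymbol\kappa\ge0. \tag{6}$$

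It represents the convex envelope of $\min_jf_j$, with size polynomial in the total size of the *pieces* $f_j$. Every point of (6) is a convex combination of points with some $\kappa_j=1$, so every vertex lies in a single piece. In particular, a vertex minimizing $v-\mathbf p^\top\boldsymbol\xi$ yields a pair $(j,\boldsymbol\xi)$ minimizing $f_j(\boldsymbol\xi)-\mathbf p^\top\boldsymbol\xi$.

We also need compact approximations of two smooth functions. They use the folding idea of Ben-Tal and Nemirovski (2001); see Yarotsky (2017) for the case of the square. Let $q_\nu$ be the piecewise-linear interpolant of $y^2$ on $[0,1]$ at the multiples of $2^{-\nu}$.

**Lemma 1.2** *Let $\nu\ge1$.*

(a) *The function $q_\nu$ is an LP function of size polynomial in $\nu$. For $\bar y\in[0,1]$, every minimizer of $q_\nu(y)/2-\bar yy$ lies within $2^{-\nu-1}$ of $\bar y$.*

(b) *There is an LP function $W_\nu\ge0$ with domain $[1/4,1/2]$ and size polynomial in $\nu$, such that $|W_\nu(x)+\frac12\ln2x|\le2^{-\nu}$ on that domain.*

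*Proof* We have $q_0(y)=y$ and

$$q_\nu(y)=y-\tfrac14+\tfrac14q_{\nu-1}(|2y-1|).$$

Since $q_{\nu-1}$ is increasing, we may replace $|2y-1|$ by a variable $y'$ with $|2y-1|\le y'\le1$ and minimize. Repeating this gives the formulation.

Next, $0\le q_\nu(y)-y^2\le4^{-\nu}/4$. Comparing a minimizer $y$ with $\bar y$ therefore gives $(y-\bar y)^2\le4^{-\nu}/4$, proving (a).

For (b), let $Q$ be the $\nu$-fold composition of $q_\nu$, an increasing bijection of $[0,1]$. Each squaring at most doubles the preceding error, so $0\le Q(z)-z^{2^\nu}\le2^{-\nu}/4$. Define

$$W_\nu(x)=2^{\nu-1}\bigl(1-Q^{-1}(2x)\bigr).$$

This is the minimum of $2^{\nu-1}(1-z_0)$ over $z_0,\dots,z_\nu\in[0,1]$ subject to $q_\nu(z_j)\le z_{j+1}$ and $z_\nu\le2x$. It is therefore an LP function of polynomial size.

Write $Q^{-1}(2x)^{2^\nu}=e^{-\alpha}$. Then

$$\tfrac38\le2x-\tfrac14 2^{-\nu}\le e^{-\alpha}\le2x,$$

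so $0\le\alpha\le1$ and $0\le\alpha+\ln2x\le2^{-\nu}$. Finally, $2W_\nu(x)=2^\nu(1-e^{-\alpha/2^\nu})$ lies in $[\alpha-2^{-\nu},\alpha]$. □

## 2 Randomizing the peaks alone

For $0<x\le\tau$, the components (3) satisfy

$$\frac1{2x}-\phi_\tau'(x)=\frac{(\tau-2x)^2}{2x\tau^2}. \tag{7}$$

Thus every graph of $\phi_\tau'$ is tangent to the same hyperbola. If the objective contributes $-\frac12\ln 2x$, then $\widehat\psi$ has a degenerate stationary point at $\tau/2$. Changing $\tau$ moves this point but does not remove it. We use a second binary variable to make the run approach it from the slow side.

**Proposition 2.1** *For every integer $T\ge2$ there is an instance with two binary variables and encoding length polynomial in $\log T$ that has the following property. If $\psi=\phi_{\tau_1}(x_1)+\phi_{\tau_2}(x_2)$ with*

$$\tau_1\ge\tfrac58,\qquad|\tau_2-\tfrac12|\ge\tfrac16, \tag{8}$$

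*then every standard run has at least $T$ steps of length at least $\frac17(2T+5)^{-2}$.*

*Proof* Put $N=2T+5$, and take the least $\nu$ with $2^{-\nu}\le1/(100N^4)$. Apply (6) to two pieces in the binary variables $(x_1,x_2)$:

- the single point $(1/4,1/2)$, with $v=-1/100$;
- the function $W_\nu(x_1)$ on $[1/4,1/2]\times[0,1]$.

Set $w\mathbf c^\top\mathbf x=v$. The first piece is the optimum of the relaxation. No point is integer-feasible.

By (8), $|\phi_{\tau_2}'(1/2)|\ge3/4$. Passing to the second piece with $x_1=1/4$ and the better of $x_2\in\{0,1\}$ changes the objective of (4) by at most

$$\tfrac12\ln2+2^{-\nu}+\tfrac1{100}-\tfrac38<0.$$

The first step therefore enters the second piece. Since $\widehat\psi$ decreases, the run never returns to the first. Consequently each new value of $x_1$ minimizes $W_\nu(x)+gx$, where $g$ is the current value of $\phi_{\tau_1}'(x_1)$. The run can stop only if the current $x_1$ is such a minimizer.

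Write $\tau=\tau_1$, and write the value of $x_1$ after $t$ steps as $\tau(1-e_t)/2$. Then $e_0\ge1/5$ and $g=(1+e_t)/\tau$. If $e_t>0$, the minimizer of $-\frac12\ln2x+gx$ is

$$x^*=\frac{\tau}{2(1+e_t)}.$$

It lies between the current $x_1$ and $\tau/2$, hence in $[1/4,1/2]$. The second derivative of $-\frac12\ln2x$ is at least 2 there. By Lemma 1.2(b), every minimizer $x$ of $W_\nu(x)+gx$ has $(x-x^*)^2\le2\cdot2^{-\nu}$. It follows that

$$\Bigl|e_{t+1}-\frac{e_t}{1+e_t}\Bigr|\le5\cdot2^{-\nu/2}\le\frac1{2N^2}.$$

Suppose $t<T$ and $e_t\ge1/j$, where $j=2t+5\le N-2$. Then

$$e_{t+1}\ge\frac1{j+1}-\frac1{2N^2}\ge\frac1{j+2},\qquad e_t-e_{t+1}\ge\frac1{j(j+1)}-\frac1{2N^2}\ge\frac1{2N^2}.$$

By induction the run has $T$ steps, each moving $x_1$ by at least $\tau/(4N^2)\ge1/(7N^2)$. □

*Remark 2.2* Condition (8) has probability $1/4$ for peaks uniform on $(0,1)$. Taking $j$ independent copies of the instance raises the probability of a long run to at least $1-(3/4)^j$. Extreme peaks are not the cause, since (8) still has probability $1/12$ for peaks uniform on $[1/4,3/4]$.

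## 3 Randomizing the gradient at every point

By (7), a uniformly random peak gives $\phi_\tau'(x)$ an unbounded density near $1/(2x)$ when $x<1/2$. We now show that a bounded density excludes the behavior of Sect. 2. The proof counts almost stationary points by volume, in the spirit of quantitative Sard theorems (Yomdin 1983). The parametrization of Minty (1962) lets us do this without any smoothness of the LP value function.

We allow more than standard runs here. A *monotone run* starts anywhere in $P$ and mixes steps with arbitrary moves in $P$ that do not increase $\widehat\psi$, such as successful probing pivots. Its starting point and its extra moves may depend on $\psi$.

**Proposition 3.1** *Let the components $\phi_i$ be independent and satisfy (2). Suppose that, for each $i\in I$ and each fixed $x\in[0,1]$, the random variable $\phi_i'(x)$ has a density bounded by $\rho$. For every instance and $0<\varepsilon<1$, there is a random variable with expectation at most*

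$$97\,\frac M\mu\,(25\rho M)^d\,\bigl\lceil\log_2(\sqrt d/\varepsilon)\bigr\rceil \tag{9}$$

*that bounds the number of steps longer than $\varepsilon$ in every monotone run.*

*Proof* Define

$$V(\boldsymbol\xi)=\min\{w\mathbf c^\top\mathbf x:\mathbf x\in P,\ \mathbf x_I=\boldsymbol\xi\},\qquad E=V+\psi.$$

The function $V$ is closed and convex, and its domain lies in $[0,1]^d$. If a step changes $\mathbf x_I$ from $\boldsymbol\xi$ to $\boldsymbol\xi^+$, then $-\nabla\psi(\boldsymbol\xi)\in\partial V(\boldsymbol\xi^+)$ and $\widehat\psi(\mathbf x^+)=E(\boldsymbol\xi^+)$.

For $\mathbf z\in\mathbb R^d$, let

$$X(\mathbf z)=\operatorname*{argmin}_{\boldsymbol\xi}\Bigl\{V(\boldsymbol\xi)+\tfrac M2\|\boldsymbol\xi-\mathbf z\|^2\Bigr\},\qquad Y(\mathbf z)=M(\mathbf z-X(\mathbf z)).$$

We use two standard facts (Minty 1962; Moreau 1965). The maps $X$ and $Y/M$ are nonexpansive. Also, if $\mathbf y\in\partial V(\boldsymbol\xi)$ and $\mathbf z=\boldsymbol\xi+\mathbf y/M$, then $X(\mathbf z)=\boldsymbol\xi$ and $Y(\mathbf z)=\mathbf y$.

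Neither $X$ nor $Y$ depends on $\psi$, and the residual

$$R(\mathbf z)=Y(\mathbf z)+\nabla\psi(X(\mathbf z))$$

is $2M$-Lipschitz.

Fix $0<\delta\le\sqrt d$, and consider the steps of a run with length in $(\delta/2,\delta]$. Associate with each the point $\mathbf z=\boldsymbol\xi^+-\nabla\psi(\boldsymbol\xi)/M$. Then

$$X(\mathbf z)=\boldsymbol\xi^+,\qquad\|R(\mathbf z)\|=\|\nabla\psi(\boldsymbol\xi^+)-\nabla\psi(\boldsymbol\xi)\|\le M\delta. \tag{10}$$

Since $\int_0^1\phi_i'=0$, condition (2) gives $|\phi_i'|\le M/2$. Thus $\mathbf z\in[-1/2,3/2]^d$. The $\delta$-ball about $\mathbf z$ therefore lies in the ball $D$ of radius $2\sqrt d$ about the center of the cube. Note that $\operatorname{vol}D\le(8\pi e)^{d/2}$.

Choose a maximal subset of the associated points with pairwise distances at least $2\delta$. Their open $\delta$-balls are disjoint, and $\|R\|\le3M\delta$ on each. With $\beta_d$ denoting the volume of the unit ball, the number of chosen points is at most

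$$Z_\delta=\frac{\operatorname{vol}\{\mathbf z\in D:\|R(\mathbf z)\|\le3M\delta\}}{\beta_d\delta^d}.$$

This quantity does not depend on the run. For fixed $\mathbf z$, the vector $R(\mathbf z)$ has density at most $\rho^d$. Fubini's theorem gives

$$\mathbb EZ_\delta\le(3\rho M)^d\operatorname{vol}D\le(25\rho M)^d.$$

Assign each step under consideration to a chosen point within $2\delta$ of its own. Suppose $n$ steps are assigned to the same point, the first ending at $\boldsymbol\xi'$ and the last at $\boldsymbol\xi''$. Nonexpansiveness gives $\|\boldsymbol\xi''-\boldsymbol\xi'\|\le4\delta$. By convexity of $V$, (2) and (10),

$$E(\boldsymbol\xi'')\ge E(\boldsymbol\xi')-M\delta\cdot4\delta-\tfrac M2(4\delta)^2=E(\boldsymbol\xi')-12M\delta^2.$$

On the other hand, (5) and monotonicity give $E(\boldsymbol\xi'')\le E(\boldsymbol\xi')-(n-1)\mu\delta^2/8$. Hence $n\le1+96M/\mu\le97M/\mu$.

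There are thus at most $97(M/\mu)Z_\delta$ steps with length in $(\delta/2,\delta]$. Summing over those $\delta=2^{-j}\sqrt d$, $j\ge0$, that exceed $\varepsilon$ proves (9). □

Random scaling supplies the density bound.

**Lemma 3.2** *A uniform member of $\mathcal F_\sigma$ satisfies the hypotheses of Proposition 3.1 with $\rho=4/(3\sigma)$.*

*Proof* Fix $x$, and let $g(\tau)=\phi_\tau'(x)$ for $\tau\in[1/4,3/4]$. This function is continuous, and

$$g'(\tau)=\frac2\theta\Bigl(\frac1\theta-|g(\tau)|\Bigr),$$

where $\theta=\tau$ if $\tau>x$ and $\theta=1-\tau$ if $\tau<x$. Therefore

$$g'(\tau)>2\quad\text{whenever }|g(\tau)|\le\tfrac12, \tag{11}$$

with one-sided derivatives at $\tau=x$. Each level in $[-1/2,1/2]$ can be crossed only upward, and so is attained at most once. The preimage of a subinterval of $[-1/2,1/2]$ consequently has at most half its length.

Let $J$ be an interval. Conditioning on $\gamma\ge3/4$ gives

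$$\Pr(\gamma g\in J,\ |g|\le\tfrac12)\le|J|/(3\sigma).$$

Conditioning on $\tau$ gives $\Pr(\gamma g\in J,\ |g|>\frac12)\le|J|/\sigma$. Adding these bounds completes the proof. □

**Corollary 3.3** *For a rational instance of encoding length $L$ and a uniform member of $\mathcal F_\sigma$, a standard run has $\mathrm O(L\,(1334/\sigma)^d)$ steps in expectation.*

*Proof* By Cramer's rule, a step of positive length between vertices has length at least $2^{-\mathrm O(L)}$. A step of length zero leaves the gradient unchanged, so it is the last. Apply Proposition 3.1 and Lemma 3.2. □

## 4 Instances that measure the merit function

Proposition 3.1 lets the starting point depend on $\psi$. One might hope that its exponential factor disappears for standard runs, which start at a point chosen without knowledge of $\psi$.

It does not, because the run can acquire that knowledge. We construct an instance whose early steps compare the merit gradient with a sequence of thresholds. The outcomes are stored in other variables, which concavity holds in place. The stored digits then select an objective that almost cancels the gradient. Making an optimization method execute a computation is a known device; see Disser and Skutella (2019) for the simplex method. Here the input to the computation is the random perturbation itself.

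**Proposition 4.1** *Fix rationals $r\in(0,1)$, $b>0$ and $a\ge br$. For all integers $B\ge2$ and $k,\ell,m\ge1$, there is an instance with the following properties.*

(a) *Its encoding length is polynomial in $B,k,\ell,m$. It has $d=97m(4k+11)$ binary variables, partitioned into $16k+44$ blocks of size at least $m$.*

(b) *Suppose that, for every block, the average $\bar\phi$ of its merit components is twice differentiable on $[0,r]$ and satisfies*

$$|\bar\phi'(x)-(a-bx)|\le\frac{br}{8B},\qquad|\bar\phi''(x)-\bar\phi''(x')|\le\frac b{2r}|x-x'| \tag{12}$$

*for all $x,x'\in[0,r]$. Then every standard run has at least $\ell B^k$ steps of length at least $2^{-9}r\,4^{-\ell}B^{-2k-2}$.*

The proof occupies Sects. 4.1–4.4.

### 4.1 Construction of the instance

Set

$$\eta=\frac1{8B},\qquad\lambda=\eta B^{-k},\qquad K=2k+5,\qquad T=6K+2.$$

Then $\eta\le1/16$, $\lambda\le\eta/2$, and $2\eta B^{-K}\le\lambda^2$. Let $q=q_\nu$, where $\nu$ is least with $2^{-\nu}\le\lambda4^{-\ell-1}$.

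We use a vector $\boldsymbol\xi=(\mathbf z,s,\mathbf u)$ with entries in $[0,1]$. It consists of a *clock* $z_0,\dots,z_T$, a *probe* $s$, and *digits* $u_1,\dots,u_{2K}$. Clock entries have weight $\omega_i=32$, and the other entries have weight $\omega_i=1$. To each entry $\xi_i$ we attach a block of $m\omega_i$ binary variables, all constrained to equal $r(1-\xi_i)$. This gives the counts in part (a).

With $v$ as in (6), the objective is

$$w\mathbf c^\top\mathbf x=mbr^2\Bigl[v+\Bigl(\frac a{br}-1\Bigr)\sum_i\omega_i\xi_i\Bigr]. \tag{13}$$

Up to a positive factor and an additive constant, the objective of (4) at the current point $\bar{\boldsymbol\xi}$ is then

$$v-\sum_i\omega_i\,p_i(\bar\xi_i)\,\xi_i,\qquad\text{where}\quad p_i(\xi)=\frac{\bar\phi_i'(r(1-\xi))-a}{br}+1 \tag{14}$$

and $\bar\phi_i$ is the average over block $i$. Condition (12) says that

$$|p_i(\xi)-\xi|\le\eta\quad\text{on }[0,1], \tag{15}$$

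and that $p_i'$ is $\frac12$-Lipschitz. The mean of $p_i'$ over $[0,1]$ lies in $[7/8,9/8]$, so $1/2\le p_i'\le2$. We write $p$ for the function belonging to the probe.

Let $G=\{0,1/B,\dots,(B-1)/B\}$, and let $H$ be the piecewise-linear interpolant of $u^2/2$ on $G$. The digits range over the convex hull of $G$. Put $H(\mathbf u)=\sum_jH(u_j)$. For $1\le j\le K$, define

$$D_j=D_{K+j}=2\eta B^{1-j},\qquad s_j=0,\qquad s_{K+j}=\lambda.$$

The thresholds are

$$\theta_j(\mathbf u)=-\eta+\sum_{i\le j}D_iu_i,\qquad 0\le j\le2K.$$

The instance has *modes* $t=0,\dots,T$. In mode $t$ the clock is fixed at

$$z_i=1\ \ (i<t),\qquad z_t=\tfrac12,\qquad z_i=0\ \ (i>t),$$

and the cost is $4t+U_t(s,\mathbf u)$. The table defines $U_t$, with $j$ running from 1 to $2K$.

| Mode $t$ | Name | Restriction | $U_t(s,\mathbf u)$ |
|---|---|---|---|
| $0$ | start | $s=0,\ \mathbf u=0$ | $0$ |
| $3j-2$ | reset | $s=s_j$ | $H(\mathbf u)$ |
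| $3j-1$ | compare | $s\in G$ | $H(\mathbf u)+\theta_{j-1}(\mathbf u)s+\frac12D_js(s+1/B)$ |
| $3j$ | write | $s=u_j$ | $H(\mathbf u)$ |
| $T-1$ | reset | $s=0$ | $H(\mathbf u)$ |
| $T$ | slide | $s=\lambda y,\ 0\le y\le1$ | see (16) |

For the last mode, put $\chi_j(y)=y$ for $j\le K$ and $\chi_j(y)=q(y)/2$ for $j>K$. Let $\Phi_j$ be the convex envelope of the function

$$(y,g)\mapsto H(g)+\lambda D_j\,g\,\chi_j(y)\qquad\text{on }[0,1]\times G.$$

By (6), $\Phi_j$ is an LP function built from $B$ pieces. Define

$$U_T=\lambda\Bigl[-(\eta+2\lambda^2)y+\tfrac52\lambda^2q(y)\Bigr]+\sum_{j=1}^{2K}\Phi_j(y,u_j). \tag{16}$$

Each compare mode consists of $B$ LP functions, one for each $s\in G$. Every other mode is a single LP function. We obtain $P$ by applying (6) to all these pieces and attaching the blocks. This proves part (a).

Every vertex has a clock entry equal to $1/2$, so no vertex is integer-feasible. Also, $\theta_j\ge-\eta$ and $\Phi_j(y,u)\ge H(u)$, whence

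$$U_t(s,\mathbf u)\ge H(\mathbf u)-\eta\qquad\text{in every mode.} \tag{17}$$

Mode 0 has cost zero and the componentwise smallest $\boldsymbol\xi$. All other modes have positive cost. By (13), every standard run starts in mode 0.

### 4.2 Advancing the clock and retaining the digits

**Lemma 4.2** *Suppose the current vertex is in mode $t$ and all its digits lie in $G$. If $t=3j-1$ is a compare mode, suppose also that $u_j=0$. Then every optimal vertex of (14) is in mode $\min\{t+1,T\}$. Its digits are unchanged, except that on entering write mode $3j$ the digit $u_j$ takes the current value of $s$.*

*Proof* The slopes of $H$ adjacent to $g\in G$ are $g\pm4\eta$. Hence, for any real $\pi$,

$$H(u)-\pi u\ge H(g)-\pi g+(4\eta-|\pi-g|)\,|u-g|. \tag{18}$$

Let $g_j$ be the current digits, and let $\pi_j$ be the corresponding values of the functions $p_i$ in (14). By (15), $|\pi_j-g_j|\le\eta$. Put $h^*=\sum_j(H(g_j)-\pi_jg_j)$.

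Split (14) into a clock part, which includes four times the mode number, and a data part. Passing from mode $t'$ to mode $t'+1$ changes the clock part by

$$4-16\bigl(p_{t'}(\bar z_{t'})+p_{t'+1}(\bar z_{t'+1})\bigr).$$

By (15), this is at most $-2$ for $t'\le t$ and at least 2 for $t'>t$. So mode $\min\{t+1,T\}$ minimizes the clock part, with a margin of at least 2.

By (15), (17) and (18), the data part is at least $h^*-1-2\eta$ in every mode. In mode $\min\{t+1,T\}$, a value of at most $h^*+\eta$ is available: keep the digits, and take $s=0$, or the prescribed $s$ in a reset mode. Since $1+3\eta<2$, every optimal vertex is in that mode.

It remains to check the digits. By (18), moving $u_j$ away from $g_j$ increases $H(u_j)-\pi_ju_j$ by at least $3\eta|u_j-g_j|$. In reset and compare modes, the remaining terms are $2\eta$-Lipschitz in each digit. No digit can therefore move.

In write mode $3j$, the same argument applies to all digits other than $u_j$. The common value $u=s=u_j$ minimizes $H(u)-\pi u$, where $\pi=p(\bar s)+\pi_j$ is within $2\eta$ of $\bar s\in G$. By (18), it equals $\bar s$.

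In the slide mode, we claim that

$$\Phi_j(y,u)-\pi_ju\ \ge\ H(g_j)-\pi_jg_j+\lambda D_jg_j\chi_j(y)+\eta|u-g_j|. \tag{19}$$

For $u\in G$, (18) gives this inequality for the function whose envelope is $\Phi_j$. The right side is convex in $(y,u)$, so the inequality passes to the envelope. At $u=g_j$ it is an equality, because the envelope does not exceed the original function. Thus the digits again stay fixed. □

By induction, the run visits modes $0,1,\dots,T$ in order and then remains in mode $T$. Each digit is zero until it is written, and is constant afterward.

### 4.3 Measuring the gradient

**Lemma 4.3** *The digits written during the run satisfy*

$$\theta_K\le p(0)\le\theta_K+\lambda^2,\qquad\theta_{2K}\le p(\lambda)\le\theta_{2K}+\lambda^2.$$

*Proof* We show by induction that, before the $j$th comparison,

$$\theta_{j-1}\le p(s_j)\le\theta_{j-1}+D_j. \tag{20}$$

For $j=1$ this follows from (15).

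The preceding reset has put the probe at $s_j$. The comparison therefore selects $g\in G$ minimizing

$$(\theta_{j-1}-p(s_j))g+\tfrac12D_jg(g+1/B).$$

Increasing $g$ by $1/B$ changes this expression by $[\theta_{j-1}+D_j(g+1/B)-p(s_j)]/B$. Comparing $g$ with its neighbors, and using (20) at the ends of $G$, gives

$$\theta_{j-1}+D_jg\le p(s_j)\le\theta_{j-1}+D_j(g+1/B).$$

After $g$ is written to $u_j$, we thus have

$$\theta_j\le p(s_j)\le\theta_j+D_j/B.$$

For $j\ne K,2K$, this is (20) for $j+1$. For $j=K$ and $j=2K$, it gives the two assertions, since then $D_j/B\le\lambda^2$. Finally,

$$\theta_K\le p(0)\le p(\lambda)\le\theta_K+\lambda^2+2\lambda\le\theta_K+2\eta,$$

which is (20) for $j=K+1$. □

### 4.4 Canceling the gradient

Put

$$\alpha_0=\theta_K-2\lambda^2,\qquad\alpha_1=\theta_{2K}+3\lambda^2,\qquad S=\alpha_1-\alpha_0.$$

By Lemma 4.3, both $p(0)-\alpha_0$ and $\alpha_1-p(\lambda)$ lie in $[2\lambda^2,3\lambda^2]$. Since $1/2\le p'\le2$, we have $\lambda/2\le S\le3\lambda$.

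By (16) and equality in (19), the cost of the slide at the stored digits is $\lambda[\alpha_0y+Sq(y)/2]$ plus a constant. If the probe is currently at $\lambda\bar y$, the next value of $y$ therefore minimizes $q(y)/2-f(\bar y)y$, where

$$f(y)=\frac{p(\lambda y)-\alpha_0}S.$$

The map $f$ is increasing and takes $[0,1]$ into $(0,1)$. By Lemma 1.2(a), the next value is within $2^{-\nu-1}$ of $f(\bar y)$.

The Lipschitz bound on $p'$ shows that $\lambda p'(\lambda y)$ differs from $p(\lambda)-p(0)$ by at most $\lambda^2$. Consequently,

$$\lambda\le\frac{3\lambda^2}S\le1-f'(y)\le\frac{7\lambda^2}S\le14\lambda. \tag{21}$$

Let $y^*$ be the fixed point of $f$. From

$$\frac{2\lambda^2}S\le f(0)=\int_0^{y^*}(1-f')\le\frac{7\lambda^2}S\,y^*$$

we obtain $y^*\ge2/7$.

The last reset leaves $y_0=0$. Let $y_1,y_2,\dots$ be the subsequent values, and put $e_n=y^*-y_n$. As long as $e_n\ge4^{-\ell-1}$, we have $2^{-\nu}\le\lambda e_n$. Then (21) shows that every optimal next value satisfies

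$$\tfrac12\lambda e_n\le y_{n+1}-y_n\le15\lambda e_n.$$

In particular, the current vertex is not stationary. Since $15\lambda<1/2$,

$$e_{n+1}\ge(1-15\lambda)e_n\ge4^{-15\lambda}e_n.$$

Now $e_0>1/4$ and $15\lambda\ell B^k=15\eta\ell<\ell$. Induction gives $e_n\ge4^{-\ell-1}$ for all $n\le\ell B^k$. Each of the first $\ell B^k$ slide steps therefore moves the binary variables of the probe by at least

$$\tfrac12r\lambda^24^{-\ell-1}=2^{-9}r\,4^{-\ell}B^{-2k-2}.$$

This completes the proof of Proposition 4.1. □

### 4.5 Consequences for random merit functions

The first consequence holds for every member of $\mathcal F_\sigma$ at once. It thus covers any distribution on that family, and any number of parallel runs with different members.

**Corollary 4.4** *Let $\sigma\le1/100$ and $k,\ell\ge1$. There is an instance with $388k+1067$ binary variables and encoding length polynomial in $k,\ell,1/\sigma$ on which every standard run, for every $\psi\in\mathcal F_\sigma$, has at least*

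$$\ell\,\lfloor1/(50\sigma)\rfloor^k$$

*steps longer than $4^{-\ell}\sigma^{2k+4}$.*

*Proof* Take $(a,b,r,m)=(4,8,1/4,1)$ and $B=\lfloor1/(50\sigma)\rfloor$ in Proposition 4.1. On $[0,1/4]$, the function $\gamma\phi_\tau'$ is affine. Its deviation from $4-8x$ is at most $12\sigma/(1-2\sigma)$ at $x=0$. By (7), the deviation is at most $2\sigma+9\sigma^2$ at $x=1/4$. Both numbers are at most $12.5\sigma\le1/(4B)$, so (12) holds. Finally, $2^{-11}>\sigma^2$ and $1/B\ge\sigma$. □

**Corollary 4.5** *Let $\sigma\le1/100$, $d\ge1455$ and $0<\varepsilon\le\sigma^d$, and let $\psi$ be a uniform member of $\mathcal F_\sigma$. The supremum, over instances with $d$ binary variables, of the expected number of steps longer than $\varepsilon$ in a standard run is*

$$\sigma^{-\Theta(d)}\log(1/\varepsilon),$$

*with absolute constants in the exponent.*

*Proof* Proposition 3.1 and Lemma 3.2 give the upper bound. For the lower bound, apply Corollary 4.4 with

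$$k=\lfloor(d-1067)/388\rfloor,\qquad\ell=\lfloor\tfrac14\log_2(1/\varepsilon)\rfloor,$$

and add binary variables fixed at zero to reach $d$. Both $4^{-\ell}$ and $\sigma^{2k+4}$ are at least $\sqrt\varepsilon$. Moreover, $k=\Omega(d)$ and $\lfloor1/(50\sigma)\rfloor\ge\sigma^{-1/8}$. □

Larger perturbations, and richer smooth families than (3), can be handled by averaging within blocks.

**Corollary 4.6** *Let the components be drawn independently from one fixed distribution. Suppose that, almost surely, they satisfy (2) and have a $\Lambda$-Lipschitz second derivative on $[0,r_0]$, for fixed $\Lambda$ and $r_0>0$. For every $k\ge2$ there are instances, of encoding length polynomial in $k$, of each of the following kinds:*

(a) *$d=\mathrm O(k)$, and a standard run has at least $0.6\cdot1.7^k$ steps in expectation;*

(b) *$d=\mathrm O(k\log k)$, and with probability $1-\mathrm O(1/k)$ every standard run has at least $2^k$ steps.*

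*The implied constants depend on the distribution.*

*Proof* Put $a_0=\mathbb E\phi_i'(0)>0$ and $b_0=-\mathbb E\phi_i''(0)>0$. Choose a rational $r$ with $0<r<\min\{r_0,1\}$, $32\Lambda r\le b_0$ and $2b_0r\le a_0$. Call a block *good* if

$$|\bar\phi'(0)-a_0|\le b_0r/64,\qquad|\bar\phi''(0)+b_0|\le b_0/64.$$

For a good block, Taylor's theorem gives $|\bar\phi'(x)-(a_0-b_0x)|\le3b_0r/64$ on $[0,r]$. Fix rationals $a,b$ sufficiently close to $a_0,b_0$. Then $a\ge br$, and every good block satisfies (12) with $B=2$.

The variables $\phi_i'(0)$ and $\phi_i''(0)$ are bounded. By Hoeffding's inequality, a block fails to be good with probability at most $4e^{-cm}$, where $c>0$ depends only on the distribution. Apply Proposition 4.1 with $\ell=1$.

For (a), take a constant $m$ that makes this probability at most $0.01$. The blocks are independent, so the expected number of steps is at least

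$$0.99^{16k+44}\,2^k\ge0.6\cdot1.7^k.$$

For (b), take $m=\lceil(2/c)\ln k\rceil$ and use a union bound over the blocks. □

*Remark 4.7* The instances of Propositions 2.1 and 4.1 can be made integer-feasible. Add to (6) a piece consisting of the point $\mathbf x_I=0$, with a sufficiently large value of $v$. The gradients met in the runs above are bounded, so this point is always worse in (4) than the current vertex. The analysis is unchanged.

## 5 Implementation issues

### 5.1 Adjusting the merit function during the run

The lower bounds assume that the merit function stays fixed until the run stalls. Eckstein and Nediak change it after failed probing, to escape a stationary point. A change can also be used to *create* a stationary point once progress has become slow, so that control passes to the later layers of the heuristic.

**Proposition 5.1** *Let $\sigma\le1/4$. On any instance, a standard run with $\psi=\sum_i\phi_{1/2}(x_i)$ reaches, within $1+256d/\sigma^2$ steps, a vertex that is integer-feasible or stationary for some member of $\mathcal F_\sigma$.*

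*Proof* The run starts at an optimum of the relaxation and $0\le\psi\le d$, so $\widehat\psi$ can decrease by at most $d$. By (5) with $\mu=8$, at most $256d/\sigma^2$ steps are longer than $\sigma/32$. Unless the run stops first, it therefore takes a step $\mathbf x\to\mathbf x^+$ of length at most $\sigma/32$ within the stated limit.

For $i\in I$, put $g=\phi_{1/2}'(x_i)$ and $g^+=\phi_{1/2}'(x_i^+)$. Then $|g-g^+|\le\sigma/4$. If $|g^+|\ge1/4$, choose $\tau_i=1/2$ and $\gamma_i=g/g^+$. Otherwise choose $\gamma_i=1$. In that case, (11) provides $\tau_i$ within $\sigma/8$ of $1/2$ with $\phi_{\tau_i}'(x_i^+)=g$.

The resulting function lies in $\mathcal F_\sigma$. Its gradient at $\mathbf x^+$ is the old gradient at $\mathbf x$, for which $\mathbf x^+$ solves (4). □

Thus the same range of parameters has very different effects depending on when it is used. For $\sigma\le1/100$, every choice made in advance can require exponentially many steps. One choice made during the run always gives a polynomial bound.

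### 5.2 Scope of the bounds

Our results count LP solves in exact arithmetic. They do not address the pivots within each solve, the quality of the final vertex, or typical behavior on test libraries. The constants in the two exponents of Corollary 4.5 are far apart. We have not proved corresponding lower bounds for pure 0-1 problems or for $w=0$.
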